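# Noise driven pacemakers beyond the linear noise approximation

Claude

*Autonomous unpublished manuscript*

**Finite populations can oscillate even when their rate equations predict rest [1]. These quasi-cycles have amplitude $V^{-1/2}$, where $V$ is the volume, and so vanish in large systems. Fanelli, Ginelli, Livi, Zagli and Zankoc [2] found that a directed chain of neuronal populations magnifies and sharpens them, and inferred from the linear noise approximation that a long chain should act as a pacemaker. That approximation fails where the signal becomes macroscopic. Here we determine the stationary state of the exact master equation at this depth, of order $\ln V$, in the limit $V\to\infty$. We treat directed chains of globally stable birth/death nodes whose gain has a nondegenerate maximum, larger than one, at a nonzero frequency. The signal is an explicit nonlinear function of a single complex Gaussian wave, whose coherence time is of order $\sqrt{\ln V}$. This holds up to an amplitude independent of $V$, and at all amplitudes if the periodic response of a node stays linearly stable. For the chain of [2] we verify the latter condition near the amplification threshold and for sharply tuned nodes. In these two regimes, letting first the volume and then the distance past the onset diverge, the output becomes exactly periodic, with a deterministic waveform. Demographic noise thus sustains a macroscopic pacemaker in a circuit whose noiseless dynamics always comes to rest.**

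The amplification of fluctuations by non-normal couplings has been analysed mainly through the linear noise approximation (LNA) and simulations [2–5]. In a directed chain it is an instance of the noise-sustained structures described by Deissler [6] and observed in open flows [7]. For these, the logarithmic onset distance is known heuristically [8], the linear stage has been solved [9], and deterministic fronts have been constructed [10]. We know of no theorem describing the nonlinear stationary state. The classical limit theorems [11] keep the number of nodes fixed and therefore return the fixed point.

The closest rigorous results concern the transient escape from an *unstable* state. There the trajectory becomes a deterministic function of a random seed [12, 13], or of a smooth Gaussian field in extended systems [14, 15]. We borrow this picture, with depth in the role of time. In our setting the equilibrium is stable, the state is stationary, and each node remembers an infinite past.

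Let node $n=1,2,\dots$ host $d$ species, with concentrations $c_n\in(\mathbb N/V)^d$ and $V\ge1$. Every individual dies at unit rate. Species $l$ is born at rate $Vg_l(c_n,c_{n-1})$, or $Vg^0_l(c_1)$ on the first node. The functions $g,g^0$ are positive, $C^2$, and bounded together with their first two derivatives. They satisfy $g(c^*,c^*)=g^0(c^*)=c^*$ for some $c^*$.

No node feels those downstream, so the chain may be taken infinite. Each initial segment is irreducible and dominated by independent immigration/death processes. There is hence a unique stationary process, which we consider for $t\in\mathbb R$. With $z_n=c_n-c^*$ and $F(z,z')=g(c^*+z,c^*+z')-c^*$, the rate equations are

$$\dot z_n=-z_n+F(z_n,z_{n-1})=Az_n+Bz_{n-1}+N(z_n,z_{n-1}),\tag{1}$$

where $N$ is of second order. The first node has no input and has its own matrix $A^0$. Put $R(\omega)=(i\omega-A)^{-1}$ and $H=RB$. We make two assumptions.

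**(S)** For the first node, and for any other node with zero input, the origin is linearly stable and globally asymptotically stable.

**(A)** The spectral radius of $H(\omega)$, $\omega\in\mathbb R$, has maximum $G>1$, attained only at $\pm\omega_*$, with $\omega_*>0$. At $\omega_*$ a single, algebraically simple eigenvalue $\mu$ has modulus $G$. Its continuation satisfies $\ln|\lambda(\omega)|=\ln G-\frac b2(\omega-\omega_*)^2+\dots$, with $b>0$.

Let $v,\ell$ be right and left eigenvectors for $\mu$, with $\ell v=1$. Set $R_1=(i\omega-A^0)^{-1}$ and $R_m=R$ for $m\ge2$. The amplitude scale of the linear theory is $a_n$, where

$$a_n^2=\frac{2\Gamma\,G^{2n}}{V\sqrt{\pi bn}},\qquad \Gamma=\sum_{m\ge1}\sum_l 2c_l^*|\beta_{m,l}|^2,\qquad \beta_m=\mu^{-m}\ell R_m(\omega_*).\tag{2}$$

Let $n_V$ be the first $n$ with $a_n\ge1$, and write $a=a_{n_V}$. For large $V$ we have $1\le a\le G$ and

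$$n_V=\frac{\ln V+\frac12\ln\ln V}{2\ln G}+O(1).$$

The nonlinearity enters through a deterministic front. Equation (D1) below defines a continuous function $\Psi(\xi)=\mathrm{Re}(v\xi)+O(|\xi|^2)$ on a disc $|\xi|\le\rho_0$ in $\mathbb C$, independent of $V$, such that

$$z_k(t)=\Psi(\mu^k\xi e^{i\omega_*t})\tag{3}$$

solves (1) for all $k\in\mathbb Z$ with $G^k|\xi|\le\rho_0$. To reach arbitrary amplitudes we use a third condition, which says that the driven node meets no bifurcation.

**(E)** $\Psi$ extends continuously to $\mathbb C$ so that (3) solves (1) for all $\xi$ and $k$. Each orbit (3) is linearly stable as a solution for node $k$ with its input prescribed.

**Theorem 1.** *Assume (S) and (A).*

*(a) For all $n$ and $V$, $\mathbb E|z_n|^2\le Ca_n^2$, and the covariance matrix of $z_n$ differs from its LNA value by at most $Ca_n^3$. The constant $C$ does not depend on $n$ or $V$.*

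*(b) On the probability space of the chain there is a complex process $\xi_V(t)=aZ_V(t/\sqrt{n_V})e^{i\omega_*t}$ with the following properties as $V\to\infty$. The envelope $Z_V$ converges in law, locally uniformly, to the centred circular Gaussian process $Z$ with*

$$\mathbb E\,Z(s)\overline{Z(s')}=e^{-(s-s')^2/4b}.$$

*For every fixed $k\in\mathbb Z$ and $S>0$,*

$$\sup_t\big|z_{n_V+k}(t)-\Psi(\mu^k\xi_V(t))\big|\longrightarrow0\quad\text{in probability},\tag{4}$$

*where the supremum is over the times $|t|\le S\sqrt{n_V}$ at which $|\mu^k\xi_V(t)|\le\rho_0$.*

*(c) If (E) also holds, then (4) holds with the supremum over all $|t|\le S\sqrt{n_V}$.*

By (a), the fluctuations vanish whenever $n_V-n\to\infty$. At node $n_V+k$, part (b) gives a macroscopic spectral line even without (E). For large $V$, each fixed neighbourhood of $\omega_*$ carries power at least $\kappa_k>0$, with $\kappa_k$ independent of the neighbourhood (Appendix D). The onset is therefore located to within $O(1)$ nodes.

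Under (E) we also obtain the nonlinear correlation function. Uniformly for $|t|\le S\sqrt{n_V}$,

$$\mathbb E\,z_{n_V+k}(0)z_{n_V+k}(t)^T=\mathbb E\,\Psi\big(a\mu^kZ(0)\big)\Psi\big(a\mu^kZ(t/\sqrt{n_V})e^{i\omega_*t}\big)^T+o(1).$$

The leading term becomes periodic in $t$ as $t/\sqrt{n_V}\to0$, and it factorizes as $t/\sqrt{n_V}\to\infty$. The number of coherent cycles is thus of order $\sqrt{\ln V}$.

The main obstacle in the proof is that the moment equations do not close: the $p$-th moment of the error involves the $2p$-th moment of the signal, along a diverging number of nodes. We estimate all moments at once. Doubling $p$ is compensated by moving a fixed number of nodes upstream, where the signal is smaller, and global stability bridges the gap (Appendix B).

We now turn to the Wilson–Cowan chain of [2], with equal volumes. Here $c_n=(x_n,y_n)$ are the excitatory and inhibitory concentrations, $c^*=(\frac12,\frac12)$, and $g=(f(s_x),f(s_y))$ with $f(s)=1/(1+e^{-s})$. Writing $u_n=x_n-y_n$,

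$$s_x=-r(y_n-\tfrac12)+D(u_{n-1}-u_n),\qquad s_y=r(x_n-\tfrac12)+D(u_{n-1}-u_n).$$

The coupling terms are absent on the first node. As in [2], let $\omega_1^2=r(r-2D)/16$.

**Theorem 2.** *Let $r>4\sqrt3$ and*

$$D_*(r):=\frac{4(\sqrt{r^2+16}-4)}{r}<D<\frac r2-\frac8r.\tag{5}$$

*Then (S) and (A) hold, with $\omega_*^2=\omega_1^2-1$, $G=Dr/(16\omega_1)$ and $b=\omega_*^2/\omega_1^2$.*

*Suppose in addition that either (i) $D-D_*(r)$ is small enough, depending on $r$, or (ii) $D>4$ and $r$ is large enough, depending on $D$. Then (E) holds. There are a nonconstant $2\pi$-periodic function $W$ and a continuous phase $\Theta:\mathbb C\setminus\{0\}\to\mathbb R/2\pi\mathbb Z$, with $\Theta(e^{i\varphi}\xi)=\Theta(\xi)+\varphi$, such that for all $S,\delta>0$*

$$\lim_{k\to\infty}\limsup_{V\to\infty}\ \mathbb P\Big(\sup_{|t|\le S\sqrt{n_V}}\big|z_{n_V+k}(t)-W(\omega_*t+\varphi_k(t))\big|>\delta\Big)=0,\tag{6}$$

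*where $\varphi_k(t)=\Theta\big(a\mu^kZ_V(t/\sqrt{n_V})\big)$. In case (ii), as $r\to\infty$, the excitatory component of $W$ is, up to a phase shift,*

$$W_x(\theta)=8r^{-3/2}\Big[\big(D^2/16-1\big)^{1/4}\cos\theta+o(1)\Big].\tag{7}$$

In the double limit (6), the output on bounded time intervals has the law of $W(\omega_*t+\varphi)$ with $\varphi$ uniform. The Gaussian fluctuations of the amplitude are erased, and only the phase retains a trace of the noise. This is the pacemaker anticipated in [2]. Saturation was attributed there to the oscillations approaching the boundary $x=0$. Formula (7) shows that for sharply tuned nodes the growth levels off much earlier, because the resonance of a node shifts with its amplitude.

The same description gives the thermodynamic cost. Let $\Pi_S$ be the stationary entropy production rate [16] of the first $n_V+k$ nodes. In regimes (i) and (ii), for fixed $k$ and $V\to\infty$,

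$$\frac{\Pi_S}{V}=\sum_{j\le k}\mathbb E\,\mathcal E\big(a\mu^jZ(0)\big)+o(1),\qquad \mathcal E(\xi)=\sum_l(g_l-c_l)\ln\frac{g_l}{c_l}.\tag{8}$$

Here $c=c^*+\Psi(\xi)$ and $g=g(c,c^*+\Psi(\xi/\mu))$. The summands are $O(G^{2j})$ as $j\to-\infty$ and tend to a positive constant as $j\to\infty$. In this limit the cross-over seen numerically in [2] therefore leads to linear growth with the length.

To summarize, a stable amplifying chain of logarithmic length converts vanishing demographic noise into a macroscopic signal, whose law is fixed by a Gaussian envelope and a deterministic front. Two questions remain open. The values $r=50$, $D=10$ simulated in [2] satisfy (5), so Theorem 1(a,b) and the spectral line apply to them, but we have not verified (E) there. Also, (6) reaches only depths for which $n-n_V$ diverges sufficiently slowly. Much farther downstream, secondary instabilities like those reported in [5] may take over.

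## Appendix A. On the noise and its linear amplification.

Throughout, $\varepsilon=V^{-1/2}$, $p\ge2$ and $T\ge1$. In Appendices A and B, the positive constants $C,\kappa$ are independent of $n,V,p,T$. For a stationary process put

$$\|\phi\|_{p,T}=\Big\|\sup_{|t|\le T}|\phi(t)|\Big\|_{L^p}.$$

Convolution with a finite measure multiplies this norm by at most the total variation of the measure.

The jump process satisfies

$$dz_n=[-z_n+F(z_n,z_{n-1})]\,dt+\varepsilon\,dM_n.$$

The components $M_{n,l}$ are martingales with jumps $\pm\varepsilon$, and no two jump together. Their predictable brackets have densities $q_{n,l}=g_l+c_{n,l}$.

The population of a species, and its number of births in a unit interval, are dominated by Poisson variables of mean $CV$. Its number of jumps in a unit interval therefore has $L^p$ norm at most $CVp$. Burkholder's inequality [17] states that $\|X\|_p\le(p-1)\|[X]^{1/2}\|_p$ for a martingale $X$. For deterministic $h$ it gives

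$$\Big\|\int h\,dM_n\Big\|_p\le Cp^2\Big(\sum_{j\in\mathbb Z}\sup_{[j,j+1]}|h|^2\Big)^{1/2}\le Cp^2\|h\|_{H^1}.\tag{A1}$$

Define the filtered noise

$$\eta_n(t)=\varepsilon\int_{-\infty}^te^{-(t-s)}dM_n(s)=\varepsilon\int_0^\infty e^{-s}[M_n(t)-M_n(t-s)]\,ds.$$

Apply the first bound in (A1) and Doob's inequality on unit intervals, then cover $[-T,T]$ by such intervals. This gives

$$\|\eta_n\|_{p,T}\le Cp^2\varepsilon\sqrt T.\tag{A2}$$

Fix a small interval $I\subset(0,\infty)$ around $\omega_*$ on which $|\lambda|\le Ge^{-\kappa(\omega-\omega_*)^2}$. Suppose that $\hat h(\omega)=\int e^{-i\omega t}h(t)dt$ is smooth and supported in $I$, and set $\phi=e^{-i\omega_*t}(h*dM_n)$. From $\sup_{|t|\le T}|\phi|^2\le|\phi(0)|^2+2\int_{-T}^T|\phi||\dot\phi|$ and (A1) we get

$$\|h*dM_n\|_{p,T}^2\le Cp^4\big(\|\hat h\|_2^2+T\|\hat h\|_2\,\|(\omega-\omega_*)\hat h\|_2\big).\tag{A3}$$

Let $K_{n,m}$ be the causal kernel with transform $H^{n-m}R_m$. The response of the linearized chain to the true noise is

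$$\zeta_n=\varepsilon\sum_{m\le n}K_{n,m}*dM_m.$$

Put $\bar a_n=a_n(1+T/\sqrt n)^{1/2}$. Since $n/(n-j)\le1+j$ for $0\le j<n$,

$$\bar a_{n-j}\le(1+j)^{1/2}G^{-j}\bar a_n,\qquad \varepsilon\sqrt T\le C\sqrt n\,G^{-n}\bar a_n.\tag{A4}$$

**Lemma 1.** $\|K_{n,m}\|_{L^1}\le C(1+n-m)G^{n-m}$ *and* $\|\zeta_n\|_{p,T}\le C_1p^2\bar a_n$.

*Proof.* Write $j=n-m$. Let $\chi$ be a smooth cutoff supported in $I$ and equal to one near $\omega_*$. Let $\Pi(\omega)$ be the eigenprojection of $\lambda(\omega)$. Split

$$K_{n,m}=\mathrm{Re}\,K^\flat_{n,m}+K^\sharp_{n,m},\qquad \hat K^\flat_{n,m}=2\chi\lambda^j\Pi R_m.$$

The spectral radius of $H$ away from $\pm\omega_*$, and that of $H(1-\Pi)$ on $I$, are uniformly smaller than $G$. Also $H$ and $R_m$ are $O(1/|\omega|)$ at infinity. Hence there is $G_1\in(1,G)$ such that, for $j\ge1$, both $\hat K^\sharp_{n,m}$ and its derivative are bounded by $CG_1^j/(1+\omega^2)$. The first claim follows from $\|K\|_{L^1}\le C\|\hat K\|_{H^1}$.

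For $j\ge1$, the same inequality shows that $(1+i\omega)\hat K^\sharp_{n,m}$ is the transform of a measure of variation at most $CG_1^j$. This also holds for $j=0$, since $(1+i\omega)R=1+(1+A)R$, and similarly for $R_1$. The convolution of this measure with $\eta_m$ is $\varepsilon K^\sharp_{n,m}*dM_m$. By (A2) and (A4),

$$\sum_{m\le n}\|\varepsilon K^\sharp_{n,m}*dM_m\|_{p,T}\le Cp^2\sqrt n\,(G_1/G)^n\,\bar a_n.\tag{A5}$$

Finally, $\|(\omega-\omega_*)^s\hat K^\flat_{n,m}\|_2\le CG^j(1+j)^{-1/4-s/2}$ for $s=0,1$. So (A3) gives

$$\|\varepsilon K^\flat_{n,m}*dM_m\|_{p,T}\le Cp^2\bar a_{j+1}\le Cp^2\sqrt m\,G^{-m}\bar a_n,\tag{A6}$$

which is summable in $m$. ∎

## Appendix B. Closing the hierarchy of moments.

We first derive an input-to-state estimate from (S). The process

$$\bar z_n(t)=z_n(t)-\eta_n(t)=\int_{-\infty}^te^{-(t-s)}F(z_n,z_{n-1})\,ds$$

stays in a fixed ball and is uniformly Lipschitz. It solves the zero-input equation up to a forcing bounded by $C(|\eta_n|+|z_{n-1}|)$, where $z_0:=0$.

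By (S) and compactness, there is a time $t_0$ after which the zero-input flow has at least halved the norm of every point of that ball. Gronwall's inequality gives

$$|\bar z_n(t)|\le\tfrac12|\bar z_n(t-t_0)|+C\int_{t-t_0}^t(|\eta_n|+|z_{n-1}|)\,ds.\tag{B1}$$

Taking norms and using stationarity,

$$\|z_n\|_{p,T}\le C\big(\|z_{n-1}\|_{p,T}+p^2\varepsilon\sqrt T\big).\tag{B2}$$

**Lemma 2.** *For all $n,V,T$, we have $\|z_n\|_{p,T}\le C_p\bar a_n$ and $\|z_n-\zeta_n\|_{p,T}\le C_p\bar a_n^2$.*

*Proof.* The comparison of linear and quadratic growth rates is familiar from deterministic instability proofs [18]. Here it is carried out for all moments together. We claim that, for suitable $\Lambda\ge1$ and $\delta>0$,

$$\|z_n\|_{p,T}\le\Lambda p^2\bar a_n\quad\text{for every }p\ge2\text{ such that }p^2\bar a_n\le\delta.\tag{B3}$$

We use induction on $n$. Choose $J\ge1$ with $4(1+j)^{1/2}G^{-j}\le1$ for all $j\ge J$, and let $p^2\bar a_n\le\delta$.

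For $J\le j<n$, (A4) gives $(2p)^2\bar a_{n-j}\le\delta$. The induction hypothesis therefore applies to node $n-j$ with exponent $2p$. The nodes $n-j$ with $0\le j<J$ are reached from node $n-J$, or from $z_0=0$, by at most $J$ applications of (B2). In both cases

$$\|z_{n-j}\|_{2p,T}\le C\Lambda p^2(1+j)^{1/2}G^{-j}\bar a_n,$$

with $C$ independent of $\Lambda$ and $\delta$.

Variation of constants gives $z_n-\zeta_n=\sum_{m\le n}K_{n,m}*N_m$, where the nonlinear term of node $m$ satisfies $|N_m|\le C(|z_m|^2+|z_{m-1}|^2)$. By Lemma 1,

$$\|z_n-\zeta_n\|_{p,T}\le C\Lambda^2p^4\bar a_n^2\sum_{j\ge0}(1+j)^2G^{-j}=C_2\Lambda^2p^4\bar a_n^2.$$

The choice $\Lambda=\max(1,2C_1)$, $\delta=1/(2C_2\Lambda)$ closes the induction and proves the lemma when $p^2\bar a_n\le\delta$. When $p^2\bar a_n>\delta$, both bounds follow from Lemma 1 and the estimate $\|z_n\|_{p,T}\le C+Cp^2\varepsilon\sqrt T$. ∎

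*Proof of Theorem 1(a).* Take $T=1$. Lemma 2 gives the moment bound, and shows that the covariances of $z_n$ and $\zeta_n$ differ by $O(a_n^3)$. The covariance of $\zeta_n$ is the LNA expression with $2c_l^*$ replaced by $\mathbb Eq_{m,l}$. Moreover,

$$\mathbb E|q_{m,l}-2c_l^*|\le C\min(1,a_m).\tag{B4}$$

Since $a_m\le Ca_n$ for $m\le n$, this replacement also costs $O(a_n^3)$. ∎

## Appendix C. The Gaussian envelope.

In this appendix and the next, $n=n_V$. Define

$$\xi_V=\varepsilon\sum_{m\le n}h_n*(\beta_m\,dM_m),\qquad \hat h_n=2\chi\lambda^n,$$

and define $Z_V$ from $\xi_V$ as in Theorem 1.

**Lemma 3.** *As $V\to\infty$, $Z_V$ converges in law to $Z$ in $C(\mathbb R,\mathbb C)$. For fixed $k$ and $S$,*

$$\|\zeta_{n+k}-\mathrm{Re}(v\mu^k\xi_V)\|_{2,S\sqrt n}\to0.$$

*Proof.* For $T=S\sqrt n$ the quantity $\bar a_n$ is bounded, so the terms $K^\sharp$ are negligible by (A5). For fixed $m$, the kernel $K^\flat_{n+k,m}-v\mu^kh_n\beta_m$ has transform

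$$2\chi\lambda^n\big[\lambda^{k-m}\Pi R_m-\mu^{k-m}v\ell R_m(\omega_*)\big].$$

The bracket is $O(|\omega-\omega_*|)$, so by (A3) this term contributes $O(n^{-1/2})$. By (A3) and (A6), the $m$-th term is also $O(\sqrt m\,G^{-m})$ uniformly in $V$. Dominated convergence proves the second claim.

By (A1), $Z_V(s)$ and $Z_V'(s)$ have uniformly bounded second moments, so the laws of $Z_V$ are tight. To identify the limit, fix times $s_j$ and complex coefficients $\theta_j$. Then

$$\mathrm{Re}\sum_j\theta_jZ_V(s_j)=\sum_{m\le n}\sum_l\int\mathrm{Re}(\phi\beta_{m,l})\,dM_{m,l},$$

where

$$\phi(t)=\frac\varepsilon a\sum_j\theta_je^{-i\omega_*\sqrt ns_j}h_n(\sqrt ns_j-t).$$

Plancherel's identity, Laplace's method and (2) give

$$\Gamma\|\phi\|_2^2\to\sum_{j,j'}\theta_j\bar\theta_{j'}e^{-(s_j-s_{j'})^2/4b}.$$

The transform of $\phi$ is supported in $-I$. Hence $\int\phi^2=0$ and $\|\phi\|_\infty\le C\|\phi\|_2$.

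The stochastic integral is thus the terminal value of a martingale with jumps $O(\varepsilon)$. Its predictable bracket is $\sum_{m,l}\int[\mathrm{Re}(\phi\beta_{m,l})]^2q_{m,l}\,dt$. By (B4), replacing $q_{m,l}$ with $2c_l^*$ changes it in $L^1$ by at most $C\sum_mG^{-2m}\min(1,a_m)\to0$. The bracket therefore converges in probability to $\frac12\lim\Gamma\|\phi\|_2^2$, which is the variance of $\mathrm{Re}\sum_j\theta_jZ(s_j)$.

The martingale central limit theorem [19] states that uniformly vanishing jumps and a constant limiting bracket imply a centred Gaussian limit with that variance. This concludes the proof. ∎

## Appendix D. The deterministic front and the passage to the limit.

Let $K_j$ be the causal kernel with transform $H^jR$. We define $\Psi$ by

$$\Psi(\xi)=\mathrm{Re}(v\xi)+\sum_{j\ge0}\int_0^\infty K_j(s)\,N\big(\Psi(\mu^{-j}e^{-i\omega_*s}\xi),\Psi(\mu^{-j-1}e^{-i\omega_*s}\xi)\big)\,ds.\tag{D1}$$

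Consider continuous functions on $|\xi|\le\rho_0$ whose norm $\sup|\Psi(\xi)|/|\xi|$ is at most $2|v|$. By Lemma 1, the $j$-th term is $O((1+j)G^{-j}|\xi|^2)$, and the right side has Lipschitz constant $O(\rho_0)$. For small $\rho_0$ it is a contraction of this set into itself.

Since $H(\omega_*)v=\mu v$, the wave $\mathrm{Re}(v\mu^k\xi e^{i\omega_*t})$ solves the linearized chain. Equation (D1) is then the variation of constants formula for (3), so (3) solves (1).

**Lemma 4.** *For $\rho_0$ small enough the following holds. Let $(\Phi_k)_{k\in\mathbb Z}$ be a bounded solution of (1) on $\mathbb R$ such that*

$$\sup_t|\Phi_k(t)-\mathrm{Re}(v\mu^k\xi e^{i\omega_*t})|=O(G^{3k/2})\quad\text{as }k\to-\infty.$$

*Then $\Phi_k$ is given by (3) whenever $G^k|\xi|\le\rho_0$.*

*Proof.* Let $\Delta_k$ be the supremum over $t$ of the distance between the two solutions. Apply variation of constants from node $k-J$. The boundary term is $O(JG^JG^{3(k-J)/2})$ and vanishes as $J\to\infty$. Thus, for sufficiently negative $k$,

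$$\Delta_k\le C\sum_{j\ge0}(1+j)G^jG^{k-j}(\Delta_{k-j}+\Delta_{k-j-1}).$$

The finite number $\Delta=\sup_{k\le k_1}G^{-k}\Delta_k$ then satisfies $\Delta\le CG^{k_1}\Delta$. It is zero for sufficiently negative $k_1$.

It remains to show that a node whose input is bounded by a small $\delta$ has at most one bounded solution on $\mathbb R$. By (B1) with $\eta=0$, every such solution is $O(\delta)$. Since $A$ is stable, the difference of two of them has supremum at most $C\delta$ times itself, and so vanishes. For small $\rho_0$, equality therefore propagates to all $k$ with $G^k|\xi|\le\rho_0$. ∎

*Proof of Theorem 1(b).* Fix $k$, $S$ and $\gamma>0$. The stationary Gaussian process $Z$ is ergodic, because its covariance tends to zero. Choose $S'$ so that, with probability greater than $1-\gamma$, we have $G^{k+1}|Z|<\rho_0$ somewhere in $[-(S'-2),-S]$.

For large $V$ there is an event $E_V$, of probability at least $1-4\gamma$, on which the following hold. Suprema are over $|t|\le S'\sqrt n$.

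1. $\sup|z_{n+j}-\zeta_{n+j}|\le C_\gamma G^{3j/2}$ for all $-n<j\le0$.
2. $\sup\big(|\eta_{n+j}|+|\zeta_{n+j}-\mathrm{Re}(v\mu^j\xi_V)|\big)\le\delta_V$ for $|j|\le1/\delta_V$, where $\delta_V\to0$ is deterministic.
3. $Z_V$ belongs to a fixed compact subset of $C[-S',S']$.
4. $|\mu^k\xi_V(t^0_V)|\le\rho_0$ at some time $t_V^0\in[-(S'-2)\sqrt n,-S\sqrt n]$.

Property 1 follows from Lemma 2, (A4) and Markov's inequality, since $\sum_{j\le0}(1+|j|)G^{j/2}<\infty$. The others follow from (A2), Lemma 3 and the choice of $S'$.

Take any sequence $V\to\infty$, any realizations in $E_V$, and any times $|t_V|\le(S'-1)\sqrt n$. The functions $\bar z_{n+j}$ are uniformly bounded and Lipschitz. Along a subsequence, locally uniformly in $t$ and for every $j$,

$$z_{n+j}(t_V+t)\to\Phi_j(t),\qquad \xi_V(t_V+t)\to\xi e^{i\omega_*t}.\tag{D2}$$

By properties 1 and 2, $\Phi$ solves (1) and satisfies the hypothesis of Lemma 4. If $|\mu^k\xi_V(t_V)|\le\rho_0$, the error in (4) at time $t_V$ therefore tends to zero. The realizations and times were arbitrary, so the supremum in (4) tends to zero uniformly on $E_V$. Letting $\gamma\to0$ proves (b). ∎

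*Proof of Theorem 1(c).* Keep an arbitrary sequence of realizations in $E_V$, and put $e_j(t)=|z_{n+j}(t)-\Psi(\mu^j\xi_V(t))|$. We prove by induction on $j\le k$ that $e_j\to0$ uniformly on $[t_V^0-L,S\sqrt n]$ for every fixed $L$.

For very negative $j$ this follows from the preceding proof and property 3. By (D2) at $t^0_V$ and property 4, the convergence holds on $[t_V^0-L,t_V^0]$ for every $j\le k$.

Suppose the claim holds for $j-1$ and fails for $j$. For every sufficiently small $\delta$ there is then, along a subsequence, a first time $t_V\in(t_V^0,S\sqrt n]$ with $e_j(t_V)\ge\delta$. Pass to the limit (D2) at these times. For $t\le0$, node $j$ receives exactly the periodic input $\Psi(\mu^{j-1}\xi e^{i\omega_*t})$. Its distance from $\Psi(\mu^j\xi e^{i\omega_*t})$ is at most $\delta$ for $t\le0$, and equals $\delta$ at $t=0$.

The possible values of $\xi$ lie in a compact set. By (E), the linearized evolution along these orbits is bounded by $Ce^{-\kappa(t-s)}$, uniformly on that set. Variation of constants from $-\infty$ gives $\delta\le C\delta^2$, which is false for small $\delta$. ∎

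*The spectral line.* Let $L$ be a multiple of $2\pi/\omega_*$, and put $X_L=L^{-1}\int_0^Le^{-i\omega_*t}z_{n+k}(t)\,dt$. Write $\xi=\mu^k\xi_V(0)$ and fix a small $\rho<\rho_0$. On the event $|\xi|\le\rho$, part (b) gives $X_L=v\xi/2+O(|\xi|^2)+o(1)$ in probability.

Hence $\liminf_V\mathbb E|X_L|^2\ge2\kappa_k>0$, with $\kappa_k$ independent of $L$. On the other hand, $\mathbb E|X_L|^2$ is at most the power in $|\omega-\omega_*|<\delta$ plus $C/(L\delta)^2$. Letting $L\to\infty$ proves the lower bound stated after Theorem 1.

## Appendix E. Stability and gain of the Wilson–Cowan node.

Let $u=x-y$ and $w=x+y-1$, and denote the input $u_{n-1}$ by $u'$. Put

$$P=\frac{s_x+s_y}2=\Big(\frac r2-D\Big)u+Du',\qquad Q=\frac{s_y-s_x}2=\frac r2w.$$

Since $f(s)-\frac12=\frac12\tanh\frac s2$, the rate equations become

$$\dot u=-u-\frac{\sinh Q}{\cosh P+\cosh Q},\qquad \dot w=-w+\frac{\sinh P}{\cosh P+\cosh Q}.\tag{E1}$$

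For $u'=0$ and $0\le D<r/2$,

$$\frac d{dt}\Big[\frac{\cosh P-1}{r-2D}+\frac{\cosh Q-1}r\Big]=-\frac12(u\sinh P+w\sinh Q),$$

which is negative away from the origin. The bracket is positive definite and radially unbounded, and the eigenvalues at the origin are $-1\pm i\omega_1$. This proves (S), the case $D=0$ covering the first node.

The matrix $B=\frac D4(1,1)^T(1,-1)$ has rank one. The only nonzero eigenvalue of $H$ is

$$\lambda(\omega)=-\frac{Dr/8}{(1+i\omega)^2+\omega_1^2},\qquad|\lambda(\omega)|^2=\frac{(Dr/8)^2}{(\omega^2-\omega_1^2+1)^2+4\omega_1^2}.$$

The inequalities (5) are equivalent to $Dr>16\omega_1$ and $\omega_1>1$. This gives (A) with the stated constants. With $\sigma=1+i\omega_*$ we have $\sigma^2+\omega_1^2=2\sigma$, and we take

$$\ell=(1,-1),\qquad v=\Big(\frac12-\frac{2\sigma}r,\,-\frac12-\frac{2\sigma}r\Big)^T.$$

The next two appendices prove (E) and construct $W$, $\Theta$ and a constant $\vartheta$ such that

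$$\Theta(\mu\xi)=\Theta(\xi)+\vartheta,\qquad \Psi(\xi)-W(\Theta(\xi))\to0\quad\text{as }|\xi|\to\infty.\tag{E2}$$

Then (6) follows from Theorem 1(c), provided that the smooth process $Z$ almost surely has no zero in $[-S,S]$. If it has a zero and $|Z'|\le L$ there, some point of a grid of mesh $\delta$ has $|Z|\le L\delta$. This has probability $O(L^2\delta)$, because $Z(s)$ has a bounded density in $\mathbb C$. Let $\delta\to0$ and then $L\to\infty$.

## Appendix F. The pacemaker for sharply tuned nodes.

Fix $D>4$ and let $r\to\infty$, so that $\omega_*=(r-D)/4+O(1/r)$. With $\Sigma=P+iQ$,

$$\frac{\sinh P+i\sinh Q}{\cosh P+\cosh Q}=\frac\Sigma2-\frac{|\Sigma|^2\Sigma}{16}+\frac{\bar\Sigma^3}{48}+O(|\Sigma|^5).$$

Set $\theta=\omega_*t$ and $u+iw=8\sqrt2\,r^{-3/2}e^{i\theta}\alpha(\theta)$. Let $\beta(\theta)$ be the corresponding envelope of the preceding node. Equations (E1) become $\omega_*\partial_\theta\alpha=\mathcal F_r$, where

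$$\mathcal F_r=-\alpha-i|\alpha|^2\alpha+\frac{iD}4\big(\beta+e^{-2i\theta}\bar\beta\big)-\frac{iD}4e^{-2i\theta}\bar\alpha+\frac i3e^{-4i\theta}\bar\alpha^3+O(1/r).$$

The error is uniform on bounded sets, together with its first two derivatives in $\alpha,\beta$.

### The periodic response.

Work with continuous $2\pi$-periodic functions in the supremum norm, and write $\langle\cdot\rangle$ for the mean. The map $\mathcal L\beta=\langle\beta+e^{-2i\theta}\bar\beta\rangle$ is a real-linear projection onto the constants. Put $\beta^\perp=\beta-\mathcal L\beta$. Time shifts act by $U_\varphi\beta=e^{i\varphi}\beta(\cdot+\varphi)$ and commute with $\mathcal L$.

For $y\in\mathbb C$, let $\psi(y)$ be the unique solution of $\psi(1+i|\psi|^2)=iDy/4$. The real Jacobian $\mathcal J$ of $\alpha\mapsto-\alpha-i|\alpha|^2\alpha$ has trace $-2$ and determinant $1+3|\alpha|^4$.

Write $\alpha=\langle\alpha\rangle+\tilde\alpha$. Periodic solutions are characterized by

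$$\langle\mathcal F_r\rangle=0,\qquad\tilde\alpha=\omega_*^{-1}\partial_\theta^{-1}\big(\mathcal F_r-\langle\mathcal F_r\rangle\big).$$

At $r=\infty$ the solution is $\alpha=\psi(\mathcal L\beta)$. The derivative in $(\langle\alpha\rangle,\tilde\alpha)$ is triangular with diagonal blocks $\mathcal J$ and the identity, so it is uniformly invertible for bounded $\beta$.

On any fixed ball and for large $r$, the implicit function theorem therefore gives a locally unique response $\alpha=\mathcal T\beta$, with

$$\mathcal T\to\psi\circ\mathcal L\quad\text{uniformly in }C^1.\tag{F1}$$

By uniqueness, $\mathcal T0=0$ and $\mathcal T$ commutes with $U_\varphi$. The monodromy matrix of the response is $1+(2\pi/\omega_*)(\mathcal J+o(1))$, so the response is linearly stable.

### Iterating along the chain.

The function $\psi_0(\rho)=|\psi(\rho)|$, $\rho\ge0$, is increasing and satisfies $\psi_0^2(1+\psi_0^4)=D^2\rho^2/16$. The ratio $\psi_0(\rho)/\rho$ decreases and equals one at $\rho_*=(D^2/16-1)^{1/4}$. At that point

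$$\psi_0'(\rho_*)=\frac{1+\rho_*^4}{1+3\rho_*^4}<1.$$

Let $\mathcal C=\{\beta:\|\beta^\perp\|\le|\mathcal L\beta|\le2\rho_*\}$, and write $\rho=|\mathcal L\beta|$. By (F1), uniformly on $\mathcal C$,

$$|\mathcal L\mathcal T\beta|=\psi_0(\rho)+o(1)\rho,\qquad\|(\mathcal T\beta)^\perp\|=o(1)\rho.$$

Fix a small $\delta$. For large $r$ the set $\mathcal C$ is invariant, and every nonzero orbit in it enters the region $|\rho-\rho_*|\le\delta$ and stays there.

On the part of this region where $\mathcal L\beta>0$, consider the map

$$\beta\mapsto U_{-\varphi(\beta)}\mathcal T\beta,\qquad\varphi(\beta)=\arg\mathcal L\mathcal T\beta.$$

The phase $\varphi$ is Lipschitz, and $\|\partial_\theta\mathcal T\beta\|=O(1/r)$. By (F1), the map therefore differs from $(\rho,\beta^\perp)\mapsto(\psi_0(\rho),0)$ by $o(1)$ in Lipschitz norm. It is a contraction for the norm $|\mathcal L\beta|+\|\beta^\perp\|$. Its fixed point $\beta_*=\rho_*+o(1)$ satisfies $\mathcal T\beta_*=U_\vartheta\beta_*$ for some $\vartheta$.

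Along each nonzero orbit the phase increments converge geometrically to $\vartheta$. Hence, locally uniformly on $\mathcal C\setminus\{0\}$,

$$U_{-k\vartheta}\mathcal T^k\beta\to U_{\Theta(\beta)}\beta_*,\tag{F2}$$

where $\Theta$ is continuous, $\Theta(U_\varphi\beta)=\Theta(\beta)+\varphi$ and $\Theta(\mathcal T\beta)=\Theta(\beta)+\vartheta$.

Let $\beta_\xi$ be the envelope of $\theta\mapsto\Psi(\xi e^{i\theta})$. The $(u,w)$ components of $v$ are $(1,-i+O(1/r))$. So, for large $r$ and small $\xi\neq0$, we have $\beta_\xi\in\mathcal C\setminus\{0\}$ and $\beta_{\mu\xi}=\mathcal T\beta_\xi$.

This relation extends $\Psi$ continuously to $\mathbb C$. The extension agrees with (D1) by Lemma 4, and all its orbits are linearly stable. This proves (E). Let $W$ be the oscillation with envelope $\beta_*$, and put $\Theta(\xi)=\Theta(\beta_\xi)$. Applying (F2) on the annulus $1\le|\xi|\le G$ gives (E2). Finally, $x-\frac12=(u+w)/2$ gives (7). ∎

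## Appendix G. The pacemaker near the amplification threshold.

Fix $r>4\sqrt3$ and let $D$ be close to $D_*(r)$. Let $\mathcal T$ now send a small $2\pi$-periodic input $u'(\theta)$, with $\theta=\omega_*t$, to the output $u$ of the unique small periodic response. By the implicit function theorem, $\mathcal T$ is smooth in $(u',D)$ on the periodic Sobolev space $H^1$. It is odd and commutes with shifts.

Its derivative at zero multiplies the $j$-th harmonic by $\lambda(j\omega_*)$. At $D=D_*$ these multipliers have modulus one for $j=\pm1$, and are uniformly inside the unit circle otherwise.

We use the equivariant centre manifold theorem for maps [20]. Under this spectral splitting, it gives a locally invariant, locally attracting, shift-invariant manifold, of any prescribed finite smoothness jointly with $D$. The manifold is a graph over the first harmonic $\mathrm{Re}(\alpha e^{i\theta})$, tangent to it, and contains every backward orbit that stays near zero. In particular it contains the upstream part of the front. By shift symmetry, the reduced map is

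$$\alpha\mapsto\mu\alpha\big(1+\nu|\alpha|^2+O(|\alpha|^4)\big).$$

We compute $\nu$ at $D_*$. Since $f(s)-\frac12=s/4-s^3/48+\dots$ has no quadratic term, only first harmonics contribute. The cubic term reduces the gain of a sigmoid with input amplitude $|s_l|$ by the factor $1-|s_l|^2/16$. To leading order $|s_l|=4|\sigma v_l\alpha|$. This amounts to replacing $\sigma$, in the linear equation for species $l$, by

$$\sigma_l=\sigma(1+e_l|\alpha|^2),\qquad e_l=|\sigma v_l|^2.$$

Solving the resulting $2\times2$ system gives the output-to-input ratio

$$\frac D4\,\frac{\sigma_y-\sigma_x-r/2}{\sigma_x\sigma_y+\frac D4(\sigma_y-\sigma_x)+\omega_1^2}.$$

Expanding and using $\sigma^2+\omega_1^2=2\sigma$, we find

$$\nu=-\frac\sigma2(e_x+e_y)-\Big(\frac{2\sigma}r+\frac D8\Big)(e_y-e_x).$$

Since $\mathrm{Re}\,\sigma=1$ and $e_y-e_x=4\omega_1^2/r>0$, we have $\mathrm{Re}\,\nu<0$ along the whole threshold curve.

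For $D$ slightly above $D_*$, the map induced on $|\alpha|$ is therefore increasing near zero and has a small positive fixed point. That point attracts all smaller positive values at a geometric rate. Iterating $\mathcal T$ extends the front to all $\xi$. Its orbits remain uniformly small, so they are linearly stable because $A$ is. This proves (E).

The phase increments converge geometrically, as in Appendix F. This gives (E2), with $W$ the periodic response at the fixed amplitude, and completes the proof of Theorem 2. ∎

## Appendix H. Computing the entropy production.

In the stationary state, $\Pi_S$ is the mean, summed over transitions, of the rate times the logarithm of its ratio to the reverse rate [16]. For the Wilson–Cowan rates, $\ln g_l$ is Lipschitz. The births and deaths of node $n$ therefore contribute $V\pi_n$, where

$$\pi_n=\sum_l\mathbb E\Big[(g_l-c_{n,l})\ln\frac{g_l}{c_{n,l}+1/V}\Big]+O(1/V).$$

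We have $c_{n,l}(t)-\eta_{n,l}(t)=\int_{-\infty}^te^{-(t-s)}g_l\,ds$. This is at least a constant $2\kappa>0$ if $|\eta_n|$ and $|\eta_{n-1}|$ stay below one on $[t-1,t]$. By (A2), $\mathbb P(c_{n,l}<\kappa)$ thus decays faster than any power of $V$, uniformly in $n$. On that event, $|\ln(c_{n,l}+1/V)|\le C+\ln V$.

Lemma 2 now bounds both factors in $\pi_n$ by $C_pa_n$ in every $L^p$. Hence $|\pi_n|\le Ca_n^2$, and the integrand is uniformly integrable at $n=n_V+j$ for fixed $j$. Theorem 1(c) gives

$$\pi_{n_V+j}=\mathbb E\,\mathcal E(a\mu^jZ(0))+o(1).$$

Summing over $j\le k$, with the domination supplied by (A4), proves (8).

Near zero, $\mathcal E(\xi)=O(|\xi|^2)$. By (E2), as $j\to\infty$ the summands converge to the period average of $\sum_l(g_l-c_l)\ln(g_l/c_l)$ along $W$. This average is positive, because $g-c=\omega_*W'$ is not identically zero. ∎
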